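# The Spectral Radius Deficit of Quantum Consensus up to a Universal Factor: All Networks and All Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence rate of discrete time quantum consensus on $N$ qudits is set by two eigenvalues of a swap Laplacian of size $q^N$, where $q=d^2$. Its spectral gap is given by Aldous' spectral gap theorem. Its spectral radius is $2W-D_q$, where $W$ is the total edge weight and the deficit $D_q$ is the frustration energy of the $SU(q)$ Heisenberg antiferromagnet. Formulas for $D_q$ on a general graph are known for $N\le q+1$.

We prove that for all nonnegative edge weights and all $N$ and $q$, the deficit lies within universal constant factors of
$$\min\{\operatorname{tr}(LX):\ 0\preceq X\preceq qI,\ X_{xx}=1\},$$
where $L$ is the $N\times N$ graph Laplacian. The deficit can therefore be approximated in polynomial time within a factor independent of the graph and the dimension. The constants are explicit but large.

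The lower bound comes from a maximum principle on Specht modules. It also shows that the least eigenvalue of the interchange process on the module of any partition $\mu$ is at least $\frac1{960}\sum_i\mu_i\lambda_i(L)$. The upper bound comes from projected fermion states, analyzed with real stable polynomials. For vertex-transitive networks the program is solved in closed form.

## 1 Introduction

In quantum consensus, the nodes of a network exchange their qudits at random until the joint state is invariant under permutations [2, 3]. The generator is the interchange process in a tensor representation of the symmetric group. By the theorem of Caputo, Liggett and Richthammer [4], its spectral gap equals that of the underlying graph.

In discrete time the other end of the spectrum matters too. Jafarizadeh [1] observed that this end depends on the dimension $d$ of the qudits. With $q=d^2$, he showed that the spectral radius is $2W$ for $N\le q$. By conjugating partitions he showed that it is $2W-\lambda_2(L)$ for $N=q+1$. He treated the complete graph for all $N$ and left the other networks with $N>q+1$ to a case-by-case analysis.

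An exact general formula is not to be expected, because computing this spectral radius is the QMA-hard Quantum Max-$q$-Cut problem [5, 6]. There are semidefinite hierarchies and exact solutions for special graphs [7], and sharp combinatorial upper bounds for $q=2$ [8]. There is also a rounding algorithm whose approximation ratio tends to $1/2$ as $q$ grows [6]. Such a ratio says little about the deficit when the deficit is small compared with $W$.

The problem is equivalent to minimizing the interchange process over the Specht modules $S^\mu$ with $\mu_1\le q$. For these modules, Alon [11] used the comparison method of [9, 10] to prove a lower bound $c(N-\mu_1)\lambda_2(L)$ when $\mu_1\ge N/2$. He also showed that the least eigenvalues respect the dominance order up to a factor $N^3$.

In this paper we determine the deficit up to a universal factor, for every graph with nonnegative weights and all $N$ and $q$. The main point is that the factor does not depend on $q$. The proof has two parts.

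First, we regard an eigenvector as a multilinear form and evaluate the eigenvalue equation at a point where that form is largest. The local estimate is a quantitative version of Banach's theorem on symmetric forms [12] and of its equality case [13]. The maximizer is identified by a first variation argument in the manner of Kempf and Ness [14]. This gives a lower bound for every partition in terms of the whole spectrum of $L$.

Second, we turn a solution of the semidefinite program into a quantum state. We use Gutzwiller projected fermions [15], which are familiar from the mean-field theory of $SU(q)$ magnets [16]. Their norms are mixed determinants, which are real stable by the work of Borcea and Brändén [17]. We estimate ratios of these norms by a two-sided variant of the barrier method of [18, 19]. Clusters of about $q$ nearly parallel vectors lie outside the range of that method and need a separate argument.

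Section 2 collects the preliminaries, and Section 3 describes the model and states the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 applies them to the convergence rate, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Graph Theory

The graph has vertex set $\mathcal V=\{1,\dots,N\}$ and weights $w_{xy}=w_{yx}\ge0$. Its edge set $\mathcal E$ consists of the pairs of positive weight, and $W=\sum_{e\in\mathcal E}w_e$. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. For a real symmetric matrix $X$ with unit diagonal,
$$\operatorname{tr}(LX)=2\sum_{\{x,y\}\in\mathcal E}w_{xy}(1-X_{xy}).\tag{1}$$
For complex unit vectors we write $\delta(a,b)=1-|\langle a,b\rangle|^2$.

### 2.2 Specht Modules as Multilinear Forms

Let $\mu=(\mu_1\ge\dots\ge\mu_K)$ be a partition of $N$. Identify the tabloid that has $x$ in row $i_x$ with the monomial $\prod_x v_x(i_x)$ in the vectors $v_1,\dots,v_N\in\mathbb C^K$. A polytabloid then becomes
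$$\prod_{\text{columns }C}\det\big(v_x(i)\big)_{x\in C,\ i\le|C|}.$$
These products span the Specht module $S^\mu$ [20]. We regard its elements as linear functionals on $(\mathbb C^K)^{\otimes N}$. For every lower triangular matrix $b$ and every $F\in S^\mu$,
$$F(b^{\otimes N}\xi)=\Big(\prod_i b_{ii}^{\mu_i}\Big)F(\xi).\tag{2}$$

Put $\Delta=\sum_{\{x,y\}\in\mathcal E}w_{xy}(1-(x\,y))$, and let $E_\mu$ be its least eigenvalue on $S^\mu$. For $A\subseteq\mathcal V$, let $\Pi_A$ be the average of all permutations of $A$. Inequalities between elements of the group algebra are meant in every unitary representation.

### 2.3 Real Stable Polynomials

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use the following standard facts [17, 21]. If $B$ is Hermitian and $A_i\succeq0$, then $\det(B+\sum_i z_iA_i)$ is real stable or zero. This property is preserved by products, by partial derivatives, and by setting a variable to a real value.

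**Lemma 2.1.** Let $p(s,t)$ be real stable, with $p(0,t)>0$ and $\partial_sp(0,t)\ge0$ for $t\ge0$. Then there are $r_i>0$, $c_i\ge0$ and $\alpha\in\mathbb R$ such that
$$p(0,t)=p(0,0)\prod_i\Big(1+\frac t{r_i}\Big),\qquad h(t):=\frac{\partial_sp(0,t)}{p(0,t)}=\alpha+\sum_i\frac{c_i}{t+r_i}.$$
In particular, $h$ is nonincreasing on $[0,\infty)$.

*Proof.* The polynomial $p(0,\cdot)$ is real stable, so its roots are real, and they are negative by hypothesis. For $\operatorname{Im}t>0$, the roots $s_j$ of $p(\cdot,t)$ are nonzero and lie in the closed lower half-plane. Hence $h(t)=-\sum_j1/s_j$ has nonpositive imaginary part.

A real rational function with this property has the form $\alpha-\beta t+\sum_i c_i/(t+r_i)$ with $\beta,c_i\ge0$. Since $h\ge0$ on $[0,\infty)$, we have $\beta=0$. ∎

## 3 Discrete Time Quantum Consensus

### 3.1 Evolution of the Network and the Deficit

The update rule of [1, 2] is
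$$\rho\mapsto\rho+\sum_{\{x,y\}\in\mathcal E}w_{xy}\big(U_{xy}\rho U_{xy}^\dagger-\rho\big),$$
where $U_{xy}$ swaps two tensor factors. The operators on one qudit form a space of dimension $q=d^2$. So the update is $I-L_Q$ acting on $(\mathbb C^q)^{\otimes N}$, with $L_Q=\sum w_{xy}(I-U_{xy})$. For a connected graph and $d\ge2$, its second largest eigenvalue modulus (SLEM) is [1]
$$s(w)=\max\{1-\lambda_2,\ \lambda_{\max}(L_Q)-1\}.\tag{3}$$

From now on $q$ is any positive integer. Define the *deficit*
$$D_q(w)=2W-\lambda_{\max}(L_Q)=\min\sum_{\{x,y\}\in\mathcal E}w_{xy}\langle I+U_{xy}\rangle,$$
where the minimum is over all pure or mixed states $\langle\cdot\rangle$ on $(\mathbb C^q)^{\otimes N}$. This space contains exactly the Specht modules with at most $q$ rows. Tensoring with the sign representation conjugates the partition, so
$$D_q(w)=\min_{\mu_1\le q}E_\mu.\tag{4}$$

For real $t\ge1$, define the semidefinite program over real symmetric $N\times N$ matrices
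$$R_t(w)=\min\{\operatorname{tr}(LX):\ 0\preceq X\preceq tI,\ X_{xx}=1\text{ for all }x\}.$$

### 3.2 Main Results

**Theorem 1.** For all $N,q\ge1$ and all nonnegative weights,
$$\frac1{960}\,R_q(w)\le D_q(w)\le10^9\,R_q(w).$$

The lower bound follows from a statement about each partition.

**Theorem 2.** For all nonnegative weights and every partition $\mu$ of $N$ with $K$ parts, there are unit vectors $v_x\in\mathbb C^K$ such that
$$\sum_xv_xv_x^*=\operatorname{diag}(\mu),\qquad E_\mu\ge\frac1{480}\sum_{\{x,y\}\in\mathcal E}w_{xy}\,\delta(v_x,v_y).$$
Moreover, $E_\mu\ge\frac1{960}\sum_i\mu_i\lambda_i$.

If the constraint $X\preceq qI$ is tightened slightly, the upper constant tends to one as $q$ grows.

**Theorem 3.** Let $0<\varepsilon\le1/2$ and $q\ge16\varepsilon^{-2}$. Let $v_x$ be complex unit vectors with $\sum_xv_xv_x^*\preceq(1-\varepsilon)qI$. Then there is a state on $(\mathbb C^q)^{\otimes N}$ such that, for all $x\ne y$,
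$$\langle I+U_{xy}\rangle=\big(1+O(\varepsilon^{-2}q^{-1})\big)\,\delta(v_x,v_y),$$
with an absolute implied constant. Hence $D_q(w)\le(1+O(\varepsilon^{-2}q^{-1}))R_{(1-\varepsilon)q}(w)$ for all nonnegative weights.

## 4 Lower Bound on the Spectrum of Specht Modules

### 4.1 Symmetrization of Three or More Vectors

**Lemma 4.1.** Let $P$ be a symmetric $k$-linear form on $\mathbb C^K$ with $k\ge3$, and let $\|P\|$ be its maximum modulus on $k$-tuples of unit vectors. For unit vectors $a_i$,
$$|P(a_1,\dots,a_k)|\le\Big(1-\frac{\delta(a_1,a_2)}{48}\Big)\|P\|.$$
Consequently $\|P\|=\max_{|u|=1}|P(u,\dots,u)|$.

*Proof.* Fix $a_4,\dots,a_k$ and normalize. It suffices to treat $k=3$ with $\|P\|\le1$.

Let $f,g$ be orthonormal. Put $u=z_1f+z_2g+z_3a_3$, where the $z_i$ are independent and uniform on the unit circle. Then
$$6P(f,g,a_3)=\mathbb E\big[\overline{z_1z_2z_3}\,P(u,u,u)\big].$$
We have $\mathbb E|u|^2=3$ and $\mathbb E|u|^4=9+2|\langle f,a_3\rangle|^2+2|\langle g,a_3\rangle|^2\le11$. By Cauchy–Schwarz, $\mathbb E|u|^3\le\sqrt{33}$. Hence $|P(f,g,a_3)|\le23/24$.

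After a change of phase, $t=\langle a_1,a_2\rangle$ is nonnegative, and we may assume $t<1$. Let $p$ and $m$ be the unit vectors along $a_1+a_2$ and $a_1-a_2$. They are orthogonal, so $f=(p+m)/\sqrt2$ and $g=(p-m)/\sqrt2$ are orthonormal. Expanding gives
$$P(a_1,a_2,a_3)=tP(p,p,a_3)+(1-t)P(f,g,a_3).$$
The modulus is at most $1-(1-t)/24\le1-(1-t^2)/48$.

By symmetry the bound applies to every pair of arguments. So for $P\neq0$, all arguments of a maximizer are parallel. ∎

### 4.2 From Edges to Small Blocks

Lemma 4.1 fails for $k=2$. We therefore enlarge each edge to a block of three or four vertices. The exceptions are edges that outweigh all their neighbours together.

**Lemma 4.2.** There are a matching $\mathcal M\subseteq\mathcal E$ and random sets $A_e\supseteq e$, $e\in\mathcal E$, with the following properties.

1. If $e\in\mathcal M$, then $A_e=e$. Otherwise $|A_e|\in\{3,4\}$.
2. Each edge of $\mathcal M$ is contained in $A_e$ or disjoint from it.
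3. The element $H=\sum_ew_e\,\mathbb E(1-\Pi_{A_e})$ satisfies $H\preceq10\Delta$.

*Proof.* Let $a_e$ be the total weight of the other edges that meet $e$, and let $\mathcal M=\{e:w_e>a_e\}$. Two such edges cannot meet, so $\mathcal M$ is a matching. For $e\notin\mathcal M$, define a path $\Gamma_e$ as follows.

- If $e$ meets $\mathcal M$, then $\Gamma_e$ consists of $e$ and the one or two edges of $\mathcal M$ that meet it.
- Otherwise, choose a helper edge $e'$ meeting $e$ with probability $w_{e'}/a_e$. Then $\Gamma_e$ consists of $e$, $e'$, and the edge of $\mathcal M$ at the far end of $e'$, if there is one.

Let $A_e$ be the vertex set of $\Gamma_e$. Properties 1 and 2 hold. By [4], the interchange process on an unweighted path with three or four vertices has gap at least $2-\sqrt2>1/2$. Thus
$$1-\Pi_{A_e}\preceq2\sum_{\{x,y\}\in\Gamma_e}(1-(x\,y)).$$

It remains to bound the load $\sum_{e\notin\mathcal M}w_e\Pr(f\in\Gamma_e)$ of each edge $f$. Let $d_y$ be the weighted degree of $y$. If $y\in e\notin\mathcal M$, then $a_e\ge\max(w_e,d_y-w_e)\ge d_y/2$. So the use of $f$ as a helper through a given endpoint contributes at most $2w_f$. An edge $f\notin\mathcal M$ therefore has load at most $5w_f$.

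If $f\notin\mathcal M$ meets $\mathcal M$, it is a helper through at most one endpoint, and its load is at most $3w_f$. An edge $g\in\mathcal M$ occurs in a path only together with an edge that meets it. Its load is thus at most $3a_g<3w_g$. Its own term in $H$ is half of its term in $\Delta$. Property 3 follows. ∎

### 4.3 The Maximum Principle

*Proof of Theorem 2.* Let $F\in S^\mu$ be an eigenvector of $H$ for its least eigenvalue $\theta$. By Lemma 4.2, $\theta\le10E_\mu$.

A *test tensor* is a tensor product of the following factors, built from unit vectors $v_x\in\mathbb C^K$. An unmatched vertex $x$ contributes $v_x$. An edge $\{x,y\}\in\mathcal M$ contributes either
$$v_x\otimes v_y\ \text{ with }v_x=v_y,\qquad\text{or}\qquad\tfrac12(v_x\otimes v_y-v_y\otimes v_x)\ \text{ with }v_x\perp v_y.$$
Test tensors form a compact set that spans $(\mathbb C^K)^{\otimes N}$. Let $\xi$ maximize $|F|$ on this set, and normalize $F$ so that $F(\xi)=1$.

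*The vectors of $\xi$ have the required sum.* Let $b$ be invertible and lower triangular. Then $b^{\otimes N}\xi$ is $\nu(b)$ times a test tensor. Here $\nu(b)$ is the product of $|bv_x\wedge bv_y|$ over the antisymmetric pairs and of $|bv_x|$ over the other vertices. By (2) and maximality,
$$\prod_i|b_{ii}|^{\mu_i}\le\nu(b),$$
with equality at $b=I$. Differentiating the logarithms along $b=I+tY$ gives
$$\operatorname{Re}\operatorname{tr}\Big[Y\Big(\sum_xv_xv_x^*-\operatorname{diag}(\mu)\Big)\Big]=0$$
for every complex lower triangular $Y$. The matrix in round brackets is Hermitian, so it vanishes.

*Each block contributes.* We claim that for $e=\{x,y\}$ and every possible $A=A_e$,
$$|F(\Pi_A\xi)|\le1-\delta(v_x,v_y)/48.\tag{5}$$
If $A$ contains an antisymmetric pair, then $\Pi_A\xi=0$. If $A=e$ is a matched pair with $v_x=v_y$, both sides equal one.

In the remaining case $|A|\ge3$ and $\xi=(\bigotimes_{z\in A}v_z)\otimes\xi'$. The form
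$$P\big((a_z)_{z\in A}\big)=F\Big(\Pi_A\Big(\bigotimes_{z\in A}a_z\Big)\otimes\xi'\Big)$$
is symmetric. For every unit vector $u$, the tensor $u^{\otimes A}\otimes\xi'$ is a test tensor, so $|P(u,\dots,u)|\le1$. Lemma 4.1 gives $\|P\|\le1$ and then (5).

Now evaluate $HF=\theta F$ at $\xi$:
$$\theta=\sum_ew_e\,\mathbb E\big(1-\operatorname{Re}F(\Pi_{A_e}\xi)\big)\ge\frac1{48}\sum_{\{x,y\}\in\mathcal E}w_{xy}\,\delta(v_x,v_y).$$
This proves the first assertion.

Put $X_{xy}=|\langle v_x,v_y\rangle|^2$. By (1),
$$E_\mu\ge\operatorname{tr}(LX)/960.\tag{6}$$
The Gram matrix $G$ of the $v_x$ has nonzero eigenvalues $\mu_1,\dots,\mu_K$, and $X$ is the entrywise product of $G$ and $\overline G$. Entrywise multiplication by $\overline G$ is a positive, unital, trace preserving map. Hence $X\succeq0$, and the spectrum of $X$ is majorized by $\mu$. It follows that $\operatorname{tr}(LX)\ge\sum_i\mu_i\lambda_i$. ∎

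If $\mu_1\le q$, this matrix $X$ is feasible for $R_q$. So (4) and (6) prove the lower bound in Theorem 1.

## 5 Construction of States with Small Deficit

### 5.1 Projected Fermion States

Let $\mathbf u=(u_1,\dots,u_n)$ be a list of vectors in a finite-dimensional Hilbert space $\mathcal K$. Define
$$\psi(\mathbf u)=q^{-n/2}\sum_{c\in\{1,\dots,q\}^n}|c\rangle\otimes\bigwedge_{i=1}^n\big(u_i\otimes|c_i\rangle\big)\ \in\ (\mathbb C^q)^{\otimes n}\otimes{\bigwedge}^n(\mathcal K\otimes\mathbb C^q).$$
If $\Lambda$ is the Gram matrix of $\mathbf u$, then
$$\|\psi(\mathbf u)\|^2=Z(\Lambda):=q^{-n}\sum_{(A_1,\dots,A_q)}\ \prod_{a=1}^q\det\Lambda_{A_a}.\tag{7}$$
The sum is over ordered partitions into $q$ possibly empty classes, and $\Lambda_A$ is a principal submatrix. This number is positive exactly when $\mathbf u$ splits into $q$ linearly independent classes. We then call $\mathbf u$ *admissible*.

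For a positive definite operator $M$ on $\mathcal K$, put $\psi_M(\mathbf u)=\psi(M^{-1/2}\mathbf u)$ and $Z_M(\mathbf u)=\|\psi_M(\mathbf u)\|^2$. If $\mathbf u$ is admissible, normalizing $\psi_M(\mathbf u)$ and tracing out the exterior power gives a state on $(\mathbb C^q)^{\otimes n}$.

Let $\mathbf u^{xy}$ be the list with $u_x$ and $u_y$ exchanged, and let $\mathbf u-y$ be the list without $u_y$. Then $U_{xy}\psi_M(\mathbf u)=-\psi_M(\mathbf u^{xy})$. So $(I+U_{xy})\psi_M(\mathbf u)$ does not change when $u_y$ is replaced by $u_y-u_x$. Therefore
$$\langle I+U_{xy}\rangle=\frac{\|\psi_M(\mathbf u)-\psi_M(\mathbf u^{xy})\|^2}{2Z_M(\mathbf u)}\le\frac{2Z_M(\mathbf u-y,\ u_y-u_x)}{Z_M(\mathbf u)}.\tag{8}$$

For admissible $\mathbf u$, define the *insertion ratio*
$$\Phi_{\mathbf u,M}(f)=Z_M(\mathbf u,f)/Z_M(\mathbf u).$$
Its square root is a seminorm in $f$, and (7) gives $\Phi_{\mathbf u,M}(f)\le f^*M^{-1}f$. The ratio is homogeneous of degree $-1$ in $M$. It is unchanged when the entries of $\mathbf u$ are multiplied by nonzero scalars.

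Let $\partial_u$ denote differentiation of $M$ in the direction $uu^*$. Expanding $\det(M+\sum_i z_iu_iu_i^*)$ in principal minors gives
$$p_{\mathbf u}(M):=(\det M)^qZ_M(\mathbf u)=q^{-n}\partial_{u_1}\cdots\partial_{u_n}(\det M)^q,\qquad\Phi_{\mathbf u,M}(f)=\tfrac1q\,\partial_f\log p_{\mathbf u}(M).\tag{9}$$
Similarly, $q^nZ(\Lambda)$ is the coefficient of $\prod_i z_i^{q-1}$ in $\det(\Lambda+\operatorname{diag}z)^q$. By Section 2.3, for $A,A'\succeq0$, both $p_{\mathbf u}(M+sA+tA')$ and $Z(\Lambda+sA+tA')$ are real stable or zero.

**Lemma 5.1.** Let $\mathbf u$ be admissible.

1. $\Phi_{\mathbf u,M}(f)$ does not increase when $M$ increases in the semidefinite order.
2. $\Phi_{\mathbf u,M}(f)$ does not decrease when entries are deleted from $\mathbf u$.
3. Let $Q$ be an orthogonal projection commuting with $M$. If the list $\mathbf u'$ of the nonzero vectors $Qu_i$ is admissible, then $\Phi_{\mathbf u,M}(f)\ge\Phi_{\mathbf u',M}(Qf)$.

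*Proof.* For part 1, apply Lemma 2.1 to $p_{\mathbf u}(M+sff^*+tA)$ with $A\succeq0$.

In particular, $\partial_u\partial_f\log p_{\mathbf v}\le0$ for every admissible $\mathbf v$. This reads $Z_M(\mathbf v,u,f)Z_M(\mathbf v)\le Z_M(\mathbf v,u)Z_M(\mathbf v,f)$, which gives part 2.

For part 3, let $\Lambda$ be the Gram matrix of $M^{-1/2}(\mathbf u,f)$, and let $\Lambda'\preceq\Lambda$ be that of its image under $Q$. Let $E$ be the diagonal matrix unit at the position of $f$. For $\epsilon>0$, apply Lemma 2.1 to
$$Z\big(\Lambda'+\epsilon I+sE+t(\Lambda-\Lambda')\big).$$
Differentiation in $s$ deletes the row and column of $f$. As $\epsilon\to0$, we therefore have $1/h(1)\to\Phi_{\mathbf u,M}(f)$. Also $1/h(0)\to\Phi_{\mathbf u',M}(Qf)$, since each zero vector $Qu_i$ contributes the same factor $\epsilon$ to numerator and denominator. The claim follows from $h(1)\le h(0)$. ∎

### 5.2 Lists with Slack

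**Lemma 5.2.** Let $0<\varepsilon<1$ and suppose $\eta:=2\varepsilon^{-2}q^{-1}\le1/2$. Let $\mathbf u$ be a list of unit vectors with $\Sigma=\sum_iu_iu_i^*\preceq(1-\varepsilon)qI$. Then $\mathbf u$ is admissible, and for $M=I-\Sigma/q$,
$$(1-\eta)|f|^2\le\Phi_{\mathbf u,M}(f)\le(1+\eta)|f|^2.$$

*Proof.* Put $\kappa=2/\varepsilon$, so that $\kappa\le\varepsilon q/2$. Define
$$\tau_\pm=\frac1{q\pm\kappa},\qquad M_k^\pm=I-\tau_\pm\sum_{i\le k}u_iu_i^*.$$
We have $M\succeq\varepsilon I$ and $\|M_n^\pm-M\|\le\kappa/q=\eta\varepsilon$. Hence
$$M_n^-\succeq(1-\eta)M,\qquad M_n^+\preceq(1+\eta)M,\qquad M_k^\pm\succeq I/\kappa.\tag{10}$$

We prove by induction that $\mathbf u_k=(u_1,\dots,u_k)$ is admissible and that, for all $f$,
$$\Phi_{\mathbf u_k,M_k^+}(f)\le|f|^2\le\Phi_{\mathbf u_k,M_k^-}(f).\tag{11}$$
For $k=0$ both inequalities are equalities.

For the inductive step, fix a sign and omit it from the notation. Apply Lemma 2.1 to
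$$p(s,t)=p_{\mathbf u_{k-1}}(M_k+sff^*+tu_ku_k^*).$$
By (10), $p(0,t)>0$ for $t>-1/\kappa$, so $r_i\ge1/\kappa$. Put $\sigma=\sum_i1/r_i$. By (9),
$$q\,\Phi_{\mathbf u_{k-1},M_{k-1}}(u_k)=\sum_i\frac1{r_i+\tau}.$$
For the minus sign, the induction hypothesis gives $\sigma\ge q$, and it shows that $\mathbf u_k$ is admissible. For the plus sign, it gives $\sigma\le(1+\tau\kappa)q\le q+\kappa$.

Again by (9),
$$q\,\Phi_{\mathbf u_k,M_k}(f)=\frac{\partial_t\partial_sp}{\partial_tp}(0,0)=h(0)+\frac{h'(0)}\sigma,\qquad q\,\Phi_{\mathbf u_{k-1},M_{k-1}}(f)=h(\tau).$$
The first quantity minus the second equals
$$\sum_i\frac{c_i\tau}{\sigma r_i(r_i+\tau)}\Big(\sigma-\frac1\tau-\frac1{r_i}\Big).$$
Each bracket is nonnegative for the minus sign and nonpositive for the plus sign. This proves (11). The lemma follows from (10), Lemma 5.1(1) and homogeneity. ∎

*Proof of Theorem 3.* Let $\Sigma=\sum_xv_xv_x^*$ and $M=I-\Sigma/q$. The list $\mathbf v=(v_x)$ is admissible by Lemma 5.2, and we use the state given by $\psi_M(\mathbf v)$. Put $\zeta=\varepsilon^{-2}q^{-1}$. Fix $x\ne y$, and let $\mathbf s$ be the list without $v_x$ and $v_y$.

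For a unit vector $f$, Lemma 5.2 applies with $\varepsilon/2$ to both $\mathbf s$ and $(\mathbf s,f)$. Their operators $\Sigma'$ satisfy $\|\Sigma'-\Sigma\|\le2$. So $I-\Sigma'/q$ lies between $(1-2\zeta)M$ and $(1+2\zeta)M$.

Let $B(f,g)$ be $\psi_M$ evaluated with $f,g$ in positions $x,y$, divided by $Z_M(\mathbf s)^{1/2}$. Two insertions and Lemma 5.1(1) give
$$\|B(f,g)\|^2=(1+O(\zeta))|f|^2|g|^2,$$
where the factor is bounded below by a positive absolute constant.

For orthonormal $f,g$, average $\|B(f+zg,f+zg)\|^2$ over $|z|=1$. This gives $\|B(f,g)+B(g,f)\|^2=2+O(\zeta)$. By the parallelogram law, $\|B(f,g)-B(g,f)\|^2=2+O(\zeta)$. Now write $v_y=\alpha v_x+\beta g$ with $|\beta|^2=\delta(v_x,v_y)$ and use the equality in (8).

For the last assertion, take the Gram vectors of an optimal $X$ and use $1-X_{xy}^2\le2(1-X_{xy})$. ∎

### 5.3 Clusters without Slack

The next lemma handles a list whose vectors almost fill a single direction.

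**Lemma 5.3.** Let $\mathbf c=(v_1,\dots,v_n)$ be real unit vectors within distance $1/10$ of a real unit vector $e$. Suppose $\sum_y\langle v_x,v_y\rangle\le q$ for every $x$. Put $M_m=m\,ee^*+(I-ee^*)$. Then $\mathbf c$ is admissible. Moreover, for all sufficiently small $m>0$, every proper sublist $\mathbf c'$ satisfies $\Phi_{\mathbf c',M_m}(e)\ge1/9$.

*Proof.* Rescale $v_x$ to $e+p_x$ with $p_x\perp e$. Then $|p_x|\le1/8$.

For a set $A$ of indices, let $\gamma(A)$ be the Gram determinant of $(p_x)_{x\in A}$. Let $\omega(A)$ be that of $(p_x-p_{x_0})_{x\in A\setminus\{x_0\}}$, where $x_0=\min A$. Set $\gamma(\emptyset)=1$ and $\omega(\emptyset)=0$. By (7) and (9),
$$P(m):=q^np_{\mathbf c}(M_m)=\sum_{(A_1,\dots,A_q)}\prod_a\big(\omega(A_a)+m\gamma(A_a)\big).$$
The coefficients $P_j$ of this polynomial are nonnegative. If $P\ne0$, then it is real-rooted and $\Phi_{\mathbf c,M_m}(e)=P'(m)/(qP(m))$. If in addition $P_0=0$, this ratio tends to infinity as $m\to0$.

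Suppose $n\le q$. Then $\mathbf c$ is admissible, since each vector can have its own class. Every partition of a proper sublist has an empty class. The polynomial of that sublist therefore has no constant term, and the claim follows.

Now let $n=q+k$ with $k\ge1$. Give the pair $\{x,y\}$ the weight $|p_x-p_y|^2$, and let $T$ be the total weight. Projection onto the unit ball is a contraction, so
$$T\ge\sum_{x<y}|v_x-v_y|^2=n^2-\sum_{x,y}\langle v_x,v_y\rangle\ge nk.$$

A partition into $q$ nonempty classes is determined, up to order, by the $k$ pairs that join the least element of each class to its other elements. Hadamard's inequality then gives
$$P_0\le q!\,T^k/k!.$$

The pairs at one index have total weight at most $n/16$. So after deleting fewer than $4k$ indices, weight at least $T/2$ remains. Consequently the products of weights over all sets of $2k$ disjoint pairs sum to at least $(T/2)^{2k}/(2k)!$. Completing such a set with singletons gives $q-k$ nonempty classes and $k$ empty ones. Hence
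$$P_k\ge\frac{q!}{k!}\cdot\frac{(T/2)^{2k}}{(2k)!}>0,$$
and $\mathbf c$ is admissible.

If $P_0>0$, write $P(m)=P_0\prod_i(1+m/r_i)$ with $r_i>0$. Then
$$\Big(\frac{P_1}{P_0}\Big)^k\ge k!\,\frac{P_k}{P_0}\ge\frac{k!\,T^k}{4^k(2k)!}\ge\Big(\frac T{8k}\Big)^k\ge\Big(\frac q8\Big)^k.$$
So whether or not $P_0$ vanishes, $\Phi_{\mathbf c,M_m}(e)\ge1/9$ for small $m$. Lemma 5.1(2) passes this bound to sublists. ∎

### 5.4 The General Case

*Proof of the upper bound in Theorem 1.* Let $X$ be feasible for $R_q$. Choose real unit vectors $v_x$ with $\langle v_x,v_y\rangle=X_{xy}^2$. These inner products are nonnegative, and
$$\sum_y\langle v_x,v_y\rangle=(X^2)_{xx}\le q.\tag{12}$$
Put $\varrho(x,y)=|v_x-v_y|$, so that $\varrho(x,y)^2\le4(1-X_{xy})$. By (1), it suffices to find a state with
$$\langle I+U_{xy}\rangle\le5\cdot10^8\,\varrho(x,y)^2\quad\text{for all }x\ne y.\tag{13}$$

**Small dimensions.** Join $x$ and $y$ when $\varrho(x,y)<q^{-3/2}$. A connected set of $q+1$ vertices would have diameter less than $q^{-1/2}$. The sum in (12) would then exceed $(q+1)(1-\frac1{2q})\ge q$. So every component has at most $q$ vertices.

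Put a totally antisymmetric state on each component. This gives $\langle I+U_{xy}\rangle\le2q^3\varrho(x,y)^2$, which proves (13) for $q<64$. From now on $q\ge64$.

**Locating the clusters.** Let $r=1/100$. Call a vertex *crowded* if its closed $\varrho$-ball of radius $r$ contains more than $2q/3$ vertices. By (12), a ball of radius $0.51$ contains fewer than $4q/3$ vertices. So the distance between two crowded vertices is either at most $2r$ or greater than $1/2$.

Choose a maximal set $z_1,\dots,z_J$ of crowded vertices with mutual distances greater than $1/2$. Every crowded vertex is within $2r$ of one of them. With $[t]=\min(1,\max(0,t))$, define
$$\phi_0(x)=\Big[\min_j\frac{\varrho(x,z_j)}r-2\Big],\qquad\phi_j(x)=\Big[4-\frac{\varrho(x,z_j)}r\Big]\quad(1\le j\le J),$$
where $\phi_0=1$ if $J=0$. Let $V_j=\{x:\phi_j(x)>0\}$. The sets $V_0,\dots,V_J$ cover $\mathcal V$, and $V_0$ contains no crowded vertex. The sets $V_1,\dots,V_J$ have mutual distances greater than $0.4$.

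Let $\ell=250^2$ and define
$$u_x=\phi_0(x)v_x^{\otimes\ell}\oplus\phi_1(x)v_x\oplus\dots\oplus\phi_J(x)v_x\ \in\ \mathcal K_0\oplus\mathcal K_1\oplus\dots\oplus\mathcal K_J.$$
Let $e_j$ be the copy of $v_{z_j}$ in $\mathcal K_j$.

The Gram matrix of $(v_x^{\otimes\ell})_{x\in V_0}$ is nonnegative. Its row sums, and hence its norm, are at most
$$\tfrac23q+(1-r^2/2)^{\ell-1}q\le\tfrac34q.$$
So Lemma 5.2 applies with $\varepsilon=1/4$ to every sublist $\mathbf b$ of this list. Since $I\preceq4(I-\Sigma/q)$, it shows that $\mathbf b$ is admissible and
$$\Phi_{\mathbf b,I}(f)\ge|f|^2/8.\tag{14}$$

For $j\ge1$, Lemma 5.3 applies to $(v_x)_{x\in V_j}$ and $e_j$. Fix one $m_0>0$ for which its conclusion holds for all $j$.

The full list $\mathbf u$ is admissible. To see this, split each $V_j$, $j\ge1$, into $q$ classes that are independent in $\mathcal K_j$. Split the remaining vertices into $q$ classes that are independent in $\mathcal K_0$. Merge classes with the same index. In a linear relation within a merged class, projection onto $\mathcal K_j$ kills the coefficients on $V_j$ for each $j\ge1$. Projection onto $\mathcal K_0$ then kills the rest.

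**Choosing the operator $M$.** Let $M$ have eigenvalue $m_j$ on $e_j$ and be the identity on the orthogonal complement of $e_1,\dots,e_J$. Choose $m_1,\dots,m_J\ge m_0$ to maximize
$$\tfrac1q\log p_{\mathbf u}(M)-\sum_jm_j.$$
A maximizer exists because $p_{\mathbf u}$ is a polynomial that is positive on this region. By (9),
$$\Phi_{\mathbf u,M}(e_j)\le1,\quad\text{with equality if }m_j>m_0.\tag{15}$$

It follows that
$$\Phi_{\mathbf u-y,M}(e_j)\ge1/9\qquad(y\in V_j,\ j\ge1).\tag{16}$$
Indeed, if $m_j>m_0$, this follows from (15) and Lemma 5.1(2). If $m_j=m_0$, project onto $\mathcal K_j$ by Lemma 5.1(3) and use Lemma 5.3.

Projecting onto $\mathcal K_0$ instead and using (14) gives
$$Z_M(\mathbf a,u_y)\ge\tfrac18\phi_0(y)^2Z_M(\mathbf a)\qquad\text{for }\mathbf a=\mathbf u-y\text{ and }\mathbf a=(\mathbf u-y,e_j).\tag{17}$$
If $\mathbf a$ is not admissible, this inequality is trivial.

**Estimating the swaps.** We use the state given by $\psi_M(\mathbf u)$. Inequality (13) is trivial if $\varrho(x,y)>1/4$, so assume $\varrho(x,y)\le1/4$. Then $\{x,y\}$ meets at most one of $V_1,\dots,V_J$. Define
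$$\|f\|_y^2=\frac{Z_M(\mathbf u-y,f)}{Z_M(\mathbf u)},\qquad\nu^2=\frac{Z_M(\mathbf u-y)}{Z_M(\mathbf u)}.$$
The seminorm $\|\cdot\|_y$ satisfies $\|u_y\|_y=1$. It also satisfies $\|f\|_y\le\nu|f|$ whenever $f$ is orthogonal to all the $e_j$. There are two cases.

*Case 1: $\phi_0(y)\ge1/10$.* By (17), $\nu^2\le800$. By (17) and (15), $\|e_j\|_y^2\le800\,\Phi_{\mathbf u,M}(e_j)\le800$ for every $j$.

*Case 2: $\phi_0(y)<1/10$.* Then $\varrho(y,z_j)<2.1r$ for some $j$, and $\phi_j(y)=1$. So $u_y=ae_j+b$, where $a\ge0.99$, $|b|\le1/9$, and $b$ is orthogonal to $e_1,\dots,e_J$. By (16), $\nu\le3\|e_j\|_y$. Therefore
$$1=\|u_y\|_y\ge0.99\,\|e_j\|_y-\nu/9\ge\tfrac12\|e_j\|_y.$$
Thus $\|e_j\|_y\le2$ and $\nu\le6$.

The vector $u_y-u_x$ has a component along at most one $e_j$, and in Case 2 it is the one just considered. So in both cases $\|u_y-u_x\|_y^2\le1600|u_y-u_x|^2$.

Finally, the functions $\phi_j$ are $100$-Lipschitz, and $|v_x^{\otimes\ell}-v_y^{\otimes\ell}|\le\sqrt\ell\,\varrho(x,y)$. By (8),
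$$\langle I+U_{xy}\rangle\le3200\,(350^2+101^2)\,\varrho(x,y)^2,$$
which proves (13). ∎

## 6 Optimization of the Second Largest Eigenvalue Modulus

### 6.1 Arbitrary Topologies

**Corollary 6.1.** Given $q$ and nonnegative rational weights, the deficit $D_q(w)$ can be approximated within a universal constant factor in polynomial time.

*Proof.* For $q=1$ the deficit is $2W$. If all components of the graph have at most $q$ vertices, it is zero.

Otherwise, take any feasible $X$. The argument for small dimensions in Section 5.4 is valid for every $q$, and it shows that some edge has $\varrho\ge q^{-3/2}$. Hence $R_q(w)\ge w_{\min}/(2q^3)$, where $w_{\min}$ is the least positive weight. The feasible set is bounded, and $X=I$ is strictly feasible. So the ellipsoid method finds $R_q(w)$ within a factor two in polynomial time. Now apply Theorem 1. ∎

The normalized value of Quantum Max-$q$-Cut is $1-D_q/(2W)$. If this value is $1-\epsilon$, the algorithm certifies a value of at least $1-O(\epsilon)$, uniformly in $q$. We do not claim that the corresponding state can be prepared efficiently.

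Theorem 2 also compares different partitions. The hook $\sigma=(N-k,1^k)$ has $E_\sigma=\lambda_2+\dots+\lambda_{k+1}$ [22]. Every partition $\mu$ dominated by $\sigma$ has at least $k+1$ parts, so $E_\mu\ge E_\sigma/960$. Thus, when the dominant partition is a hook, the factor $N^{-3}$ of [11] can be replaced by a constant.

### 6.2 Transitive Topologies

**Corollary 6.2.** Suppose the weighted graph is vertex-transitive. Write $N=Kq+t$ with $0\le t<q$. Then
$$R_q(w)=q(\lambda_1+\dots+\lambda_K)+t\lambda_{K+1},$$
where the last term is absent if $t=0$. The deficit lies between $1/960$ and $10^9$ times this number.

*Proof.* The formula is the minimum of $\operatorname{tr}(LX)$ subject to $0\preceq X\preceq qI$ and $\operatorname{tr}X=N$. Averaging a minimizer over the automorphism group makes all its diagonal entries equal to one. ∎

For $N=q+1$ the formula gives $\lambda_2$, which is the exact deficit found in [1]. Table 1 lists three examples. For the last two we use $\lambda_i\asymp(i/N)^{2/k}$ for $i\ge2$, with constants depending only on the lattice dimension $k$.

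**Table 1.** Order of the deficit for unit weights and $N>q$.

| Topology | Order of $D_q$ |
|---|---|
| Complete graph | $(N-q)N$ |
| Cycle | $(N-q)\,q^{-2}$ |
| Torus $\mathbb Z_n^k$, $k$ fixed | $(N-q)\,q^{-2/k}$ |

On the cycle, let $N\to\infty$ and then $q\to\infty$. Theorem 3 gives $D_q/N\le(1+o(1))\pi^2/(3q^2)$. This agrees with the leading term of Sutherland's Bethe ansatz solution [23].

Now let the graph be connected, vertex-transitive and edge-transitive, and let $q=d^2\ge4$. The SLEM (3) is convex in the weights, so equal weights are optimal. Balancing its two terms shows that the optimal SLEM $s^*$ satisfies
$$\frac{1+s^*}{1-s^*}=\frac{2|\mathcal E|}{\lambda_2}-\frac{D_q}{\lambda_2},$$
where $\lambda_2$ and $D_q$ are evaluated at unit weights. The first term is the value for $N\le d^2$. Corollary 6.2 determines the second term, which carries all the dependence on $d$, up to a universal factor.

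As in [1], this optimization does not impose $W\le1$, the condition under which the update is a mixture of swaps. Theorems 1–3 hold with or without that condition.

## 7 Conclusion

For every network with nonnegative weights, the distance of the spectral radius of quantum consensus from $2W$ is determined, up to a universal factor, by a semidefinite program of size $N\times N$. This extends the reduction of [1] from $N\le d^2+1$ to all $N$, with a constant factor in place of equality.

Two questions remain open. The first is the size of the optimal constants in Theorem 1, which we have not tried to find. The second is whether Theorem 2 has a matching upper bound on each individual Specht module, in terms of the program in which the spectrum of $X$ is majorized by $\mu$. Our construction bounds the first row of the partition but does not prescribe the partition. A positive answer would prove Alon's conjecture on the dominance order [11] up to the value of its constant.
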